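# The Eavesdropper's Echo in Secure Integrated Sensing and Communication: Exact Regions for a Class of Non-Degraded Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure integrated sensing and communication (ISAC), the sensed target is often the eavesdropper. This work asks how much secrecy can be gained from that target's echo, modeled as feedback of its channel output. Inner and outer bounds on the strong secrecy-distortion region are derived for all finite memoryless channels with transmitter actions and generalized feedback. When only the eavesdropper's output is fed back, the bounds give the entire region for a class of non-degraded on–off fading channels. In this class, both receivers know the action and the legitimate receiver knows both fading states. Moreover, under each action the channel is either physically degraded (in either direction) or has outage probabilities that sum to at most one. For a single action, the secrecy capacity is found in closed form under a weaker condition, which is sharp for non-degraded erasure channels. The bounds also give the largest secret rate at full throughput for a class with noisy legitimate links. Finally, an example shows that the eavesdropper's echo can strictly increase the secret rate even when the legitimate output is already fed back perfectly.

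## I. Introduction

An ISAC transmitter uses one waveform both to send data and to probe its surroundings [1]. A target that is illuminated well enough to be sensed can also listen, so it is natural to treat it as an eavesdropper [2]. Its reflection, in turn, tells the transmitter something about what it has heard.

The model in [3] describes secure ISAC as a state-dependent wiretap channel in which the outputs of the legitimate receiver (Bob) and the eavesdropper (Eve) are both fed back. Transmitter actions, such as the choice of a beam, were added in [4]; see [5] for a survey. Both works find the secrecy-distortion region for physically-degraded and reversely-physically-degraded channels. Following [6], their codes extract a key from Bob's output and use Eve's output only for estimation. This loses nothing on degraded channels. Those results therefore leave open whether sensing the eavesdropper helps to keep a message from her.

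In this paper, we answer that question, with exact rates for two classes of non-degraded channels.

- For on–off fading channels in which only Eve's output is fed back, we determine the whole secrecy-distortion region with actions (Theorem 1). We assume that both receivers know the action, that Bob knows both fading states, and that each non-degraded action has outage probabilities summing to at most one.
- For a single action, we give the secrecy capacity in closed form under a weaker condition. On non-degraded erasure channels, the formula holds if and only if that condition does (Theorem 4).
- We determine the largest secret rate at full throughput when Bob knows Eve's state and could compute her output if he knew the input. Bob's channel may be noisy, provided that distinct inputs give him distinct output laws (Theorem 2).
- We show that Eve's echo can strictly increase the secret rate in the perfect-feedback model of [4] (Theorem 3).

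The general non-degraded problem remains open, as does the on–off channel outside these conditions.

The closest exact result is [8], which solves the erasure wiretap channel when Bob's state is fed back publicly. Its scheme relies on knowing what Bob received, and its rate is in general not achievable from Eve's echo. The key-generation bound in [7] applies to any feedback, but Section V shows that it is strictly suboptimal here. Resending what an eavesdropper overheard is known to increase secure degrees of freedom in multi-antenna channels with delayed state information [9]. In that high-power setting, [10] shows that the eavesdropper's state information is strictly useful.

Our inner bound combines hash-and-forward relaying [11], key reconciliation over a wiretap channel [12], [7], and key chaining [6], [3]. Our outer bound uses the telescoping argument of [13], an auxiliary variable containing future outputs as in [14], and a balance between generated and consumed randomness in the spirit of [8]. The new step is to tie these three constraints to one nested family of auxiliary variables. This captures the cost of not knowing what Bob received.

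Section II defines the model. Sections III and IV treat partial and full secrecy, respectively, and Section V evaluates a binary example. Complete proofs are in the appendices.

## II. Problem Definition

The transmitter holds independent uniform messages $M=(M_1,M_2)$ and private randomness $\Omega$. At time $i\in[1:n]$ it selects an action and an input, $T_i=(A_i,X_i)$, as a function of $(M,\Omega,Z^{i-1})$. The states are drawn from $P_{S_1S_2|A}$. The outputs and the feedback are then drawn from $P_{Y_1Y_2Z|S_1S_2X}$. Bob and Eve observe, respectively,
$$B_i=(Y_{1,i},S_{1,i}),\qquad E_i=(Y_{2,i},S_{2,i}).$$
The system is thus a memoryless channel $P_{BEZ|T}$. All alphabets are finite and logarithms are binary.

The model of [4] has $Z=(Y_1,Y_2)$. We call $Z=Y_2$ *Eve's echo* and $Z=Y_1$ *Bob's echo*.

**Definition 1.** A tuple $(R_1,R_2,D_1,D_2)$ with nonnegative rates is *achievable* if, for every $\delta>0$, there are a blocklength $n$, an encoder, a decoder $\widehat M(B^n)$, and estimators $\widehat S_j^n(T^n,Z^n)$ such that, for $j=1,2$,
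$$\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\qquad \Pr[\widehat M\ne M]\le\delta,\qquad I(M_2;E^n)\le\delta,$$
$$\tfrac1n\textstyle\sum_i\mathbb E[d_j(S_{j,i},\widehat S_{j,i})]\le D_j+\delta ,$$
where the $d_j$ are bounded distortion measures. The region $\mathcal R$ is the closure of the set of achievable tuples. ◊

The least distortion attainable from input $t$ and its feedback is, as in [15],
$$c_j(t)=\sum_z\min_{\hat s}\sum_s P_{S_jZ|T}(s,z|t)\,d_j(s,\hat s).$$
The sensing constraints will always take the form
$$D_j\ge\mathbb E[c_j(T)],\qquad j=1,2. \tag{1}$$
A pair $(D_1,D_2)$ is *feasible* if some $P_T$ satisfies (1).

**Definition 2.** In an *on–off ISAC channel*, $\mathcal X\subset\mathbb R$, and action $a$ produces fading bits $(F_1,F_2)$ with an arbitrary law $p^a_{f_1f_2}$. The outputs and states are
$$Y_j=F_jX,\qquad S_1=(A,F_1,F_2),\qquad S_2=(A,F_2).$$
The reception probabilities of Bob and Eve are $\beta^a=p^a_{10}+p^a_{11}$ and $\eta^a=p^a_{01}+p^a_{11}$. If $0\notin\mathcal X$, we call the channel an *erasure channel*. ◊

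This is the multiplicative Bernoulli model of [3], [4], with an arbitrary fading law and with the stated side information at the receivers. Under action $a$, the channel is physically degraded if $p^a_{01}=0$ and reversely physically degraded if $p^a_{10}=0$. We omit the superscript $a$ when it is clear.

## III. ISAC with the Eavesdropper's Echo Under Partial Secrecy

For a quantity $f^a$ that depends on the action, write
$$\langle f\rangle=\sum_a P_A(a)\,H(X|A=a)\,f^a .$$

**Theorem 1** (On–off channels). Consider an on–off ISAC channel with $Z=Y_2$. Suppose that every action satisfies
$$p^a_{00}\le p^a_{11}\qquad\text{or}\qquad p^a_{01}\,p^a_{10}=0. \tag{2}$$
Then $\mathcal R$ is the union, over all $P_{AX}$ and all probability vectors $(\lambda^a,\mu^a,\nu^a)$, of the tuples satisfying (1) and
$$R_1+R_2\le H(A)+\langle\beta(\lambda+\mu)-p_{00}\nu\rangle, \tag{3}$$
$$R_2\le\langle(p_{10}-p_{01})\mu+p_{10}\nu\rangle+\min\big\{\langle p_{01}\mu\rangle,\;H(A)+\langle\beta\lambda\rangle\big\}. \tag{4}$$
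These tuples are achievable even when (2) fails.

The first alternative in (2) is equivalent to $(1-\beta^a)+(1-\eta^a)\le1$. For example, it holds for any correlation between the links if each link is on at least half of the time.

*Proof Sketch:* The code uses three kinds of symbols.

- A fraction $\mu$ carries data.
- A fraction $\nu$ carries private randomness. The echo identifies the part that Eve missed, which is reconciled with Bob and becomes a key.
- A fraction $\lambda$, together with the action sequence, relays to Bob a hash of the data that Eve overheard. Eve can compute these symbols herself, so they tell her nothing new.

Relaying contributes the minimum in (4). The two directions follow from Propositions 1 and 2 below; see Appendix C. ∎

**Remark 1.** On an erasure channel, withholding $F_2$ from Bob costs less than one bit in each rate. The echo reveals $F_2^n$, so the transmitter can append these $n$ bits with an ordinary channel code of composition $P_{AX}$ and rate close to $C'=H(A)+\langle\beta\rangle\ge R_1+R_2$. Eve already knows them, and the rates shrink only by the factor $C'/(C'+1)$.

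The next two bounds hold for every channel and every feedback signal.

**Proposition 1** (Inner bound). Let $P_{QUVT}P_{BEZ|T}$ be a law on finite sets in which $Q$ is a function of $U$ and $U$ is a function of $V$. Let $G$ be a function of $(V,T,Z)$. Let $J$ be almost surely a function of each of $(U,E)$, $(V,B)$, and $(V,T,Z)$. Then $\mathcal R$ contains every tuple satisfying (1) and
$$R_1+R_2\le I(V;B|Q)-H(G|V,B), \tag{5}$$
$$R_2\le I(V,G;B|U)-I(V,G;E|U)+\min\{H(J|U,B),\,I(U;B|Q)\}. \tag{6}$$

**Proposition 2** (Outer bound). Fix a function $O$ of $(T,Z,B,E)$ that determines $(B,E)$. For every tuple in $\mathcal R$ and every $\epsilon>0$, there is a law $P_{UVT}P_{BEZ|T}P_{W|VTZ}$ on finite sets, with $U$ a function of $V$ and $V$ a function of $W$, under which (1) and the following hold up to $\epsilon$:
$$R_1+R_2\le\bar\rho\triangleq I(V;B)-I(W;O|V,B), \tag{7}$$
$$R_2\le I(W;B|U,E), \tag{8}$$
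$$R_2\le\bar\rho-I(V;E|U)+I(T,Z;O|V,E). \tag{9}$$

The proofs are in Appendices A and B.

**Remark 2.** For $Z=Y_2$, (8) implies $R_2\le I(T;B|E)$. On a channel that is physically degraded in either direction, this rate needs no feedback. Any gain from Eve's echo alone therefore requires a non-degraded channel.

We next allow Bob's link to be noisy.

**Theorem 2** (Full throughput). Let $Z=Y_2$ or $Z=(Y_1,Y_2)$. Suppose that $S_2$ is a function of $B$, that $Y_2$ is a function of $(T,B)$, and that the laws $P_{B|T=t}$ are distinct. For feasible $(D_1,D_2)$, let $C$ be the maximum of $I(T;B)$ subject to (1). The largest $R_2$ with $(C-R_2,R_2,D_1,D_2)\in\mathcal R$ is $\min\{C,K^*\}$, where
$$K^*=\max\Big[\min\{I(T;B|U,E),\;C-I(T;E|U)\}+H(Z|T,E)\Big]. \tag{10}$$
The maximum is over all $P_{UT}$ that satisfy (1), $I(T;B)=C$, and $|\mathcal U|\le|\mathcal T|+1$.

*Proof Sketch:* At full throughput, $V$ must determine $T$. The bounds then coincide with $J=Y_2$ and $G=Z$; see Appendix D. ∎

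**Theorem 3** (Eve's echo adds to Bob's). Consider the on–off channel with $\mathcal A=\{0,1\}$, $\mathcal X=[1:8]$, and $p_{10}=p_{01}=p_{00}=1/3$ for both actions, without distortion constraints. With $Z=(Y_1,Y_2)$, the pair $(R_1,R_2)=(1/3,5/3)$ is achievable. With $Z=Y_1$, every achievable pair satisfies
$$R_2\le\tfrac{17}{6}-\tfrac23(R_1+R_2). \tag{11}$$
In particular, Bob's echo alone allows at most $R_2=3/2$ at the same total rate.

*Proof Sketch:* Relaying is free of leakage only if Eve can predict the relayed symbols. Without her echo, she holds a random subset of what Bob missed, unknown to the transmitter. This limits her ability to predict; see Appendix E. ∎

## IV. ISAC with the Eavesdropper's Echo Under Full Secrecy

Let $C_s(D_1,D_2)$ be the largest $R_2$ with $(0,R_2,D_1,D_2)\in\mathcal R$. Since $M_1$ can be replaced by private randomness, this is the capacity when the entire message is secret. Theorem 1 determines it under (2). For a single action, we obtain a closed form under a weaker condition.

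**Theorem 4.** Consider an on–off channel with one action, $Z=Y_2$, and $p_{10}p_{01}>0$. For feasible $(D_1,D_2)$, let $h$ be the maximum of $H(X)$ subject to (1). If
$$p_{00}\le p_{11}+(1-\eta)p_{01}, \tag{12}$$
then
$$C_s(D_1,D_2)=\frac{\beta\,p_{10}}{\beta+(1-\eta)p_{01}}\;h. \tag{13}$$
If (12) fails and the channel is an erasure channel with $|\mathcal X|\ge2$, then $C_s(D_1,D_2)$ is strictly larger than the right side of (13).

*Proof Sketch:* A weighted sum of (7)–(9) gives (13) plus one term whose sign is decided by (12). When that term is positive, a two-symbol code realizes part of it by masking data with a random symbol that Eve missed; see Appendix F. ∎

## V. Binary Noiseless ISAC Channels with Independent Fading

Let $\mathcal X=\{0,1\}$, let there be one action, and let $Z=Y_2$. Take $F_1$ and $F_2$ independent, with $0<\beta,\eta<1$. The transmitter estimates $F_2$ under Hamming distortion, and $D_1$ is unconstrained. Then $c_2(1)=0$ and $c_2(0)=\min\{\eta,1-\eta\}$.

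Condition (12) becomes $\beta\eta\ge(1-\beta)(1-\eta)^2$. Under this condition, Theorem 4 gives
$$C_s(D_2)=\frac{\beta^2(1-\eta)}{\beta+(1-\beta)\eta(1-\eta)}\;H_b\!\left(\min\left\{\frac12,\frac{D_2}{\min\{\eta,1-\eta\}}\right\}\right),$$
where $H_b$ is the binary entropy function. For $D_2>0$ this is positive even when Eve's link is better than Bob's.

For $\beta=\eta=1/2$ and an inactive distortion constraint, the rates compare as follows.

| Feedback | Result | Bits per use |
|---|---|---|
| None | Secrecy capacity [13] | $0$ |
| Eve's echo | Key-generation bound [7, Thm. 1] | at most $1/8$ |
| Eve's echo | Secrecy capacity (Theorem 4) | $1/5$ |
| Both fading bits, publicly | Secrecy capacity [8] | $3/14$ |

To check the second row, note that the wiretap term in [7] is not positive here. Suppose that its feedback description carries $\tau$ bits, beyond the codeword, about a symbol that Eve missed. The key rate is then at most $\tau/4$, and the remaining throughput is at most $(1-\tau)/2-\tau/4$. The smaller of these two never exceeds $1/8$.

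## References

[1] F. Liu et al., "Integrated sensing and communications: Toward dual-functional wireless networks for 6G and beyond," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 6, 2022.

[2] N. Su, F. Liu, and C. Masouros, "Secure radar-communication systems with malicious targets: Integrating radar, communications and jamming functionalities," *IEEE Trans. Wireless Commun.*, vol. 20, no. 1, 2021.

[3] O. Günlü, M. R. Bloch, R. F. Schaefer, and A. Yener, "Secure integrated sensing and communication," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023.

[4] T. Welling, O. Günlü, and A. Yener, "Transmitter actions for secure integrated sensing and communication," in *Proc. IEEE ISIT*, 2024.

[5] T. Welling, O. Günlü, and A. Yener, "Secure integrated sensing and communication: Information theory offers insights," arXiv:2605.08106, 2026.

[6] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," *Electron. Notes Discrete Math.*, vol. 21, 2005.

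[7] G. Bassi, P. Piantanida, and S. Shamai, "The wiretap channel with generalized feedback: Secure communication and key generation," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[8] L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," arXiv:1408.1800, 2014.

[9] S. Yang, P. Piantanida, M. Kobayashi, and S. Shamai, "On the secrecy degrees of freedom of multi-antenna wiretap channels with delayed CSIT," arXiv:1108.1421, 2011.

[10] S. Lashgari and A. S. Avestimehr, "Blind MIMOME wiretap channel with delayed CSIT," arXiv:1405.0521, 2014.

[11] Y.-H. Kim, "Capacity of a class of deterministic relay channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.

[12] V. M. Prabhakaran, K. Eswaran, and K. Ramchandran, "Secrecy via sources and channels," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

[13] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

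[14] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[15] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, 2022.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

## Appendix A: Proof of Proposition 1

Let $\rho$ and $K$ be the right sides of (5) and (6), and let $r$ be the minimum in (6). Zero rates are achieved by i.i.d. inputs, so assume $\rho>0$. We first build a code that lets the transmitter and Bob share a variable about which Eve is uncertain. We then convert this uncertainty into strong secrecy.

**Codebook.** Fix a small $\epsilon>0$ and set
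$$r'=[r-\epsilon]^+,\qquad r_0=[I(U;B|Q)-r-\epsilon]^+,\qquad r_1=[I(V;B|U)+r-3\epsilon]^+ .$$
Use $L$ blocks of length $n$, and put $N=Ln$. Independently for each block $b$, generate:

- an i.i.d. sequence $Q^n$;
- codewords $U^n(k,k_0)$ from $P_{U|Q}$, where the indices have rates $r'$ and $r_0$;
- superimposed codewords $V^n(k,k_0,k_1)$ from $P_{V|U}$, where $k_1$ has rate $r_1$;
- random binnings $\phi_b$ of $\mathcal J^n$ at rate $r'$ and $\psi_b$ of $\mathcal G^n$ at rate $H(G|V,B)+\epsilon$.

Call this collection $\mathcal C$.

**Encoding.** In block $b$, set $k=\phi_{b-1}(J^n_{b-1})$. Fill the bits of $(k_0,k_1)$ with $\psi_{b-1}(G^n_{b-1})$ followed by fresh uniform bits, which we call the *payload*. In block 1, both bin indices are constants. The payload rate is at least $\rho-5\epsilon$. Generate $T^n$ memorylessly from the selected $V^n$ according to $P_{T|V}$.

The indices are independent of the current block's codebook. Averaged over $\mathcal C$, the symbols in each block are therefore i.i.d. with the prescribed law.

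**Decoding.** Bob first decodes $(k,k_0)$ in every block. This succeeds by the packing lemma [16], since $r'+r_0$ is either zero or less than $I(U;B|Q)$.

Write $J=j(V,B)$. For $b<L$, Bob looks for a candidate $\tilde V^n$ that is jointly typical with $(U^n,B^n)$ and for which $\phi_b(j(\tilde V^n,B^n))$ equals the index $k$ of block $b+1$. A wrong candidate can pass in two ways. Below, $\delta'$ vanishes with the typicality parameter.

- If $j(\tilde V^n,B^n)\ne J^n$, it must be typical and fall in the correct bin. This has probability at most $2^{-n(I(V;B|U)+r'-\delta')}$.
- If $j(\tilde V^n,B^n)=J^n$, it must be jointly typical with $(U^n,B^n,J^n)$. This has probability at most $2^{-n(I(V;B,J|U)-\delta')}$.

We have $I(V;B,J|U)=I(V;B|U)+H(J|U,B)\ge I(V;B|U)+r$. Thus $r_1$ is either zero or smaller than both exponents, and Bob recovers $V^n$ in blocks $1,\dots,L-1$. Slepian–Wolf decoding then gives him $G^n$ in blocks $1,\dots,L-2$.

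Let $\Lambda$ consist of all payloads and $G^N$. By Fano's inequality, for large $L$ and then large $n$,
$$H(\Lambda|B^N,\mathcal C)\le N\epsilon. \tag{14}$$

**Eve's uncertainty.** Given $\mathcal C$ and all indices $k_0$, Eve can compute each block's $U^n$ from her earlier observations. This follows by induction, because $J$ is a function of $(U,E)$. Hence
$$H(E^N|\mathcal C)\le N\big(r_0+H(E|U)\big).$$
Conditioning each block on its $V^n$ gives
$$H(G^N,E^N|\text{payloads},\mathcal C)\ge N H(G,E|V).$$
Since $r_0\le I(U;B|Q)-r$, we obtain
$$H(\Lambda|E^N,\mathcal C)\ge N\big(\rho-5\epsilon+H(G,E|V)-H(E|U)-r_0\big)\ge N(K-5\epsilon). \tag{15}$$

The per-letter estimators that define $c_j$ attain average distortions $\mathbb E[c_j(T)]$. These distortions and the entropies in (14) and (15) are averages over finitely many codebooks. Concatenate independent runs of the codebooks in proportions that approximate their probabilities. This gives a fixed code, whose length we again call $N$, with
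$$H(\Lambda|B^N)\le2N\epsilon,\qquad H(\Lambda|E^N)\ge N(K-6\epsilon),$$
and with distortions at most $\mathbb E[c_j(T)]+\epsilon$.

**Strong secrecy.** A *round* consists of $m$ runs of this code. With uniform payloads, the triples $(\Lambda,B^N,E^N)$ are i.i.d. over the runs. We use two standard facts about binning $\Lambda^m$ [17, Chs. 13 and 17]:

- A bin index of rate above $H(\Lambda|B^N)$ lets Bob recover $\Lambda^m$ with vanishing error probability.
- Independent random bin indices of total rate below $H(\Lambda|E^N)$ are, in variational distance, exponentially close to being uniform and independent of Eve's observations.

Fix a bin index $\sigma$ of rate $3N\epsilon$ and a key $\kappa$ of rate $N[R_2-10\epsilon]^+$ accordingly. For some $\xi>0$, the key is then within $2^{-\xi m}$ of being uniform and independent of $(\sigma,E^{Nm})$. After each round, send $\sigma$ with an ordinary channel code. Since $\rho>0$, Bob's channel has positive capacity, so this takes an $O(\epsilon)$ fraction of the time. We give $\sigma$ to Eve.

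Run $L'$ rounds. The first has a uniformly random payload. In round $t\ge2$, the payload is $(M_{1,t},\,M_{2,t}\oplus\kappa_{t-1})$, padded with random bits. Bob recovers each $\Lambda^m$, hence each key and each message.

Fix any value of $M_2$. If $\kappa_{t-1}$ were exactly uniform and independent of Eve's past, the same would hold for the payload of round $t$. By induction, Eve's view of the first $t$ rounds together with $\kappa_t$ is therefore within $t2^{-\xi m}$ of
$$(P_{\sigma E^{Nm}})^{\otimes t}\times\mathrm{Unif}.$$
This law does not depend on $M_2$. The alphabets grow only exponentially in $m$, so continuity of entropy shows that the leakage tends to zero as $m\to\infty$.

The payloads are asymptotically uniform, so the distortions are preserved up to $O(\epsilon)$. Letting $L'\to\infty$ and $\epsilon\to0$ completes the proof. ∎

## Appendix B: Proof of Proposition 2

Take a code as in Definition 1. Fano's inequality gives $H(M)\le I(M;B^n)+n\epsilon'$, where $\epsilon'\to0$ as $\delta\to0$. Moreover, $H(M_2)\le H(M|E^n)+\delta$. Hence
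$$H(M_2)\le I(M;B^n)-I(M;E^n)+n\epsilon'+\delta. \tag{16}$$
Define
$$U_i=E^{i-1},\qquad V_i=(M,O^{i-1}),\qquad W_i=(V_i,B_{i+1}^n).$$
By memorylessness, $V_i-T_i-(B_i,E_i,Z_i)$ is a Markov chain. The encoder sees the channel only through $Z^n$, so the joint law also has the following property.

(P) Given $(M,\Omega,Z^n)$, the pairs $(B_i,E_i)$ are independent, with laws $P_{BE|TZ}(\cdot|T_i,Z_i)$.

It follows that $W_i-(V_i,T_i,Z_i)-(B_i,E_i)$ is a Markov chain. Property (P) also shows that every estimator has expected distortion at least $\mathbb E[c_j(T_i)]$ at time $i$.

*Bound on $R_1+R_2$:* Since $O_i$ determines $B_i$,
$$\begin{aligned}
H(B^n|M)&=H(O^n|M)-H(O^n|M,B^n)\\
&=\textstyle\sum_i\big[H(O_i|V_i)-H(O_i|W_i,B_i)\big]\\
&=\textstyle\sum_i\big[H(B_i|V_i)+I(W_i;O_i|V_i,B_i)\big].
\end{aligned}$$
Therefore
$$I(M;B^n)\le\textstyle\sum_i\big[I(V_i;B_i)-I(W_i;O_i|V_i,B_i)\big]. \tag{17}$$

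*First bound on $R_2$:* By telescoping,
$$\begin{aligned}
I(M;B^n)-I(M;E^n)&=\textstyle\sum_i\big[I(M;E^{i-1},B_i^n)-I(M;E^i,B_{i+1}^n)\big]\\
&\le\textstyle\sum_i I(M;B_i|E^i,B_{i+1}^n)\\
&\le\textstyle\sum_i I(W_i;B_i|U_i,E_i).
\end{aligned}\tag{18}$$

*Second bound on $R_2$:* Conditioning on $(\Omega,Z^n)$ and using (P) gives $H(O^n|M,E^n)\ge\sum_iH(O_i|T_i,Z_i,E_i)$. Since $O_i$ determines $E_i$,
$$\begin{aligned}
I(M;E^n)&=H(E^n)-H(O^n|M)+H(O^n|M,E^n)\\
&\ge\textstyle\sum_i\big[H(E_i|U_i)-H(O_i|V_i)+H(O_i|T_i,Z_i,E_i)\big]\\
&=\textstyle\sum_i\big[I(V_i;E_i|U_i)-I(T_i,Z_i;O_i|V_i,E_i)\big].
\end{aligned}\tag{19}$$

Choose a uniform time index and append it to $U$, $V$, and $W$. This preserves the Markov chains and can only increase the term $I(V;B)$. For small $\delta$, (17) gives (7), while (16) and (18) give (8). Finally, (16), (17), and (19) give (9). ∎

## Appendix C: Proof of Theorem 1

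**Achievability.** Let $Q=(Q_a)_{a\in\mathcal A}$ be independent of $(A,X)$, where $Q_a$ takes the values *relay*, *data*, and *key* with probabilities $\lambda^a$, $\mu^a$, and $\nu^a$. Call $Q_A$ the *mode*. Choose the variables of Proposition 1 as follows.

- $U$ consists of $(Q,A)$ and, in relay mode, $X$.
- $V$ consists of $U$ and, in data mode, $X$.
- $J=Y_2$ in data mode, and $J=0$ otherwise.
- $G=X-Y_2=(1-F_2)X$ in key mode, and $G=0$ otherwise.

Because Bob knows $F_2$, the variable $J$ is a function of $(V,B)$. The other requirements are immediate. We obtain
$$I(V;B|Q)=H(A)+\langle\beta(\lambda+\mu)\rangle,\qquad H(G|V,B)=\langle p_{00}\nu\rangle,$$
$$I(U;B|Q)=H(A)+\langle\beta\lambda\rangle,\qquad H(J|U,B)=\langle p_{01}\mu\rangle,$$
$$H(V,G|U,E)-H(V,G|U,B)=\langle(p_{10}-p_{01})\mu+p_{10}\nu\rangle .$$
Thus (5) and (6) become (3) and (4). Condition (2) was not used.

**Converse.** Choose $\theta^a\in\{0,1\}$ for each action. Let $O$ consist of $(B,E)$ and, when $\theta^A=1$, also $X$. Apply Proposition 2.

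For each action with $P_A(a)H(X|A=a)>0$, let $u^a$, $v^a$, and $w^a$ be the entropies
$$H(X|U,A=a),\qquad H(X|V,A=a),\qquad H(X|W,A=a,F_2=0),$$
each divided by $H(X|A=a)$. Put $w^a=0$ if $\eta^a=1$. The other actions do not contribute to $\langle\cdot\rangle$.

The law in Proposition 2 has two independence properties. First, $(F_1,F_2)$ is independent of $(V,X)$ given $A$. This implies $0\le w\le v\le u\le1$. Second, $F_1$ is independent of $(W,X)$ given $(A,F_2)$, because $Z=F_2X$. This is where the absence of Bob's echo enters. Together they give
$$\begin{aligned}
I(V;B)&\le H(A)+\langle\beta(1-v)\rangle,\\
I(W;O|V,B)&\ge\langle\theta p_{00}(v-w)\rangle,\\
I(W;B|U,E)&=\langle p_{10}(u-w)\rangle,\\
I(V;E|U)&\ge\langle\eta(u-v)\rangle,\\
I(T,Z;O|V,E)&=\langle(p_{10}+\theta p_{00})v\rangle .
\end{aligned}$$
The three inequalities discard, respectively, $H(A|V)$, the contribution of $(F_1,F_2)=(0,1)$, and $I(V;A|U)$. Up to $\epsilon$, we therefore have
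$$R_1+R_2\le H(A)+\langle\ell_1\rangle,\qquad R_2\le\langle\ell_2\rangle,\qquad R_2\le H(A)+\langle\ell_3\rangle, \tag{20}$$
where
$$\begin{aligned}
\ell_1&=\beta(1-v)-\theta p_{00}(v-w),\\
\ell_2&=p_{10}(u-w),\\
\ell_3&=\beta(1-u)+(p_{10}-p_{01})(u-v)+p_{10}v+\theta p_{00}w .
\end{aligned}\tag{21}$$

Constraints (3) and (4) have the form (20), with each $\ell_k$ replaced by
$$L_1=\beta(\lambda+\mu)-p_{00}\nu,\qquad L_2=p_{10}(\mu+\nu),\qquad L_3=\beta\lambda+(p_{10}-p_{01})\mu+p_{10}\nu .$$
It suffices to obtain $L_k\ge\ell_k$ for $k=1,2,3$ and every action. By (2), one of the following cases applies. The choice of $\theta$ depends only on the channel.

- If $p_{00}\le p_{11}$, take $\theta=1$ and $(\lambda,\mu,\nu)=(1-u+w,\;u-v,\;v-w)$. Then $L_1=\ell_1+\beta w$, $L_2=\ell_2$, and $L_3=\ell_3+(p_{11}-p_{00})w$.
- If $p_{01}=0$, take $\theta=0$ and $(\lambda,\mu,\nu)=(1-u,u,0)$. Then $L_1=\beta\ge\ell_1$, $L_2=p_{10}u\ge\ell_2$, and $L_3=\ell_3$.
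- If $p_{10}=0$, take $\theta=0$ and $(\lambda,\mu,\nu)=(1,0,0)$. Then $L_1=L_3=\beta\ge\max\{\ell_1,\ell_3\}$ and $L_2=\ell_2=0$.

The parameters $P_{AX}$ and $(\lambda^a,\mu^a,\nu^a)$ range over a compact set. Letting $\epsilon\to0$ along a convergent subsequence completes the proof. ∎

## Appendix D: Proof of Theorem 2

**Achievability.** In Proposition 1, take $Q$ constant, $V=(U,T)$, $J=Y_2$, and $G=Z$. Since $Z$ is a function of $(T,B)$, the right side of (5) is $C$. The hypotheses also give $H(Y_2|U,B)=I(T;E|U,B)$. The right side of (6) is therefore
$$I(T;B|U)-I(T;E|U)+H(Z|T,E)+\min\{I(T;E|U,B),\,I(U;B)\},$$
which equals the bracket in (10).

**Converse.** Apply Proposition 2 with $O=(B,E)$ and let $\epsilon\to0$. We have $C-\epsilon\le I(V;B)\le I(T;B)$, and (1) holds up to $\epsilon$. Along a subsequence, $P_T$ therefore converges to a law that satisfies (1) and attains $C$. Along this subsequence, $I(T;B|V)\to0$.

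Since the laws $P_{B|T=t}$ are distinct, $I(T;B)$ vanishes only when $T$ is deterministic. By compactness, for each $\delta>0$ there is a constant $k_\delta$ such that $H(T)\le\delta+k_\delta I(T;B)$ for all input laws. Applying this conditionally on $V$ shows that $H(T|V)\to0$.

Now (8) and (9) give, up to $\epsilon$,
$$R_2\le I(T,Z;B|U,E)=I(T;B|U,E)+H(Z|T,E),$$
$$R_2\le I(T;B)-I(T;E|U)+H(Z|T,E)+2H(T|V).$$
The support lemma [17, Lemma 15.4] reduces $|\mathcal U|$ to $|\mathcal T|+1$ while preserving $P_T$, $I(T;B|U,E)$, and $I(T;E|U)$. Passing to a further subsequence yields $R_2\le K^*$. Finally, $R_2\le C$ because $R_1\ge0$. ∎

## Appendix E: Proof of Theorem 3

**Both echoes.** Theorem 2 applies with $C=2$. Take $T$ uniform and $U=A$. Then
$$I(T;B|U,E)=I(T;E|U)=1,\qquad H(Z|T,E)=H(F_1|F_2)=\tfrac23 .$$
Hence $R_2=5/3$ is achievable at total rate 2.

**Bob's echo.** Write $F=(F_1,F_2)$. Its law does not depend on the action, so $F^n$ is i.i.d. and independent of $(M,\Omega)$. For a set $\mathcal F$ of fading patterns, let $X_{\mathcal F}$ denote the inputs at the times when the pattern lies in $\mathcal F$. Define
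$$\Phi(\mathcal F)=\tfrac1nH(A^n,X_{\mathcal F}|F^n),\qquad \Phi'(\mathcal F)=\tfrac1nH(A^n,X_{\mathcal F}|F^n,M).$$

In the chain rule for either quantity, the $i$th term is
$$H(A_i|\text{past})+\Pr[F\in\mathcal F]\,H(X_i|A_i,\text{past}).$$
Enlarging $\mathcal F$ enlarges the past. Hence, for $\mathcal F\subseteq\mathcal F'$,
$$\Phi(\mathcal F)\ge\frac{\Pr[F\in\mathcal F]}{\Pr[F\in\mathcal F']}\,\Phi(\mathcal F'), \tag{22}$$
and the same holds for $\Phi'$.

Put $R=H(M)/n$, $g=\Phi(\emptyset)\le1$, and $s=\Phi(\{10,01\})$. We omit terms that vanish with $\delta$. Fano's inequality gives $R\le\Phi(\{10\})-\Phi'(\{10\})$, and $\Phi(\{10\})\le g+1$. By (22),
$$s\le R+\Phi'(\{10,01\})\le R+2\Phi'(\{10\})\le2g+2-R. \tag{23}$$

With $Z=Y_1$, the pair $(A^n,X^n)$ is independent of $F_2^n$ given $F_1^n$. Eve receives each symbol that Bob missed independently with probability $1/2$. Shearer's inequality, followed by (22) with $\mathcal F'$ the set of all patterns, gives
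$$\Phi(\{01\})\ge g+\tfrac12\big[\Phi(\{01,00\})-g\big]\ge\tfrac g2+\tfrac s3. \tag{24}$$

Reliability and secrecy give $R_2\le\frac1nH(B^n|E^n)\le H(F_1|F_2)+s-\Phi(\{01\})$. By (24) and then (23),
$$R_2\le\tfrac23+\tfrac23s-\tfrac g2\le2+\tfrac56g-\tfrac23R\le\tfrac{17}6-\tfrac23R .$$
Since $R\ge R_1+R_2-2\delta$, this proves (11). ∎

## Appendix F: Proof of Theorem 4

Put $\gamma=1-p_{01}$. Then $\gamma\eta=p_{11}+(1-\eta)p_{01}$. Thus (12) reads $p_{00}\le\gamma\eta$, and the denominator in (13) equals $p_{10}+\gamma\eta$. With $\theta=1$, (21) becomes
$$\ell_1=\beta-\gamma v+p_{00}w,\qquad\ell_2=p_{10}(u-w),\qquad\ell_3=\ell_1+v-\eta u .$$
Consequently,
$$p_{01}\ell_1+\frac{\gamma\eta}{p_{10}}\,\ell_2+\gamma\ell_3=\beta+(p_{00}-\gamma\eta)w. \tag{25}$$
The three weights on the left sum to $(p_{10}+\gamma\eta)/p_{10}$.

**Converse.** The derivation of (20) did not use (2). With one action it gives $R_2\le H(X)\ell_k+\epsilon$ for $k=1,2,3$. Under (12), the right side of (25) is at most $\beta$. Letting $\epsilon\to0$ shows that $C_s$ is at most the right side of (13).

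**Achievability.** For small $w\ge0$, set
$$u=\frac{\beta+(1-\eta)w}{p_{10}+\gamma\eta},\qquad v=\eta u,\qquad(\lambda,\mu,\nu)=(1-u,\;u-v,\;v). \tag{26}$$
All three fractions are positive, and $\ell_1=\ell_2=\ell_3$. At $w=0$ we have $L_k=\ell_k$ for each $k$. By (25), the achievability part of Theorem 1 then gives the rate in (13).

**Sharpness.** Suppose that $0\notin\mathcal X$ and $p_{00}>\gamma\eta$. The echo reveals $F_2$ for every input, so each $c_j$ is constant and $h=\log|\mathcal X|$. Use uniform inputs, and identify $\mathcal X$ with a cyclic group with operation $\oplus$.

Group the channel uses into pairs. A pair is one use of a finite memoryless channel whose input is a first symbol together with a map from the first echo to the second symbol. Proposition 1 applies to this channel.

Use the variables of Appendix C in each position, with independent modes drawn according to (26). The mode pair (key, data) has probability $\mu\nu$. Let $Q$ mark a part of this event of probability $\alpha=2w/p_{01}$, which is possible for small $w$. In a marked pair, let $X'$ be the random first symbol and $X''$ the data symbol. Make two changes.

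- If Eve misses $X'$, send $X''\oplus X'$ in place of $X''$.
- If she misses the first symbol and receives the second, set $G$ and $J$ to constants.

The requirements on $G$ and $J$ still hold. The quantities $I(U;B|Q)$ and $H(V|U)$ are unchanged. If Eve receives the first symbol, nothing else changes either. If she misses both, then $(X',X'')$ is in bijection with the transmitted pair, so the relevant conditional entropies are again unchanged.

It remains to consider the event that Eve misses the first symbol and receives the second. Per marked pair, the effects are as follows.

- $H(V,G|U,E)$ is unchanged, since Eve's uncertainty on this event is $h$ with or without the modification.
- $H(V,G|U,B)$ falls by $p_{00}p_{01}h$. Bob's uncertainty on this event was $h$ for each symbol that he missed, and it is now $h$ if he missed at least one.
- $H(J|U,B)$ falls by $(1-\eta)p_{01}h$.

The right side of (5) equals $I(U;B|Q)+H(V|U)-H(V,G|U,B)$. Per channel use, it therefore rises by $p_{00}wh$. The branch of (6) containing $I(U;B|Q)$ rises by the same amount. The other branch changes by $\big(p_{00}-(1-\eta)\big)wh=-p_{10}wh$.

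These three constraints are now exactly $h\ell_1$, $h\ell_3$, and $h\ell_2$, evaluated at $(u,v,w)$. By (26), they are equal. By (25), their common value strictly exceeds the right side of (13) for small $w>0$. ∎
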